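# Outage Capacity for the Optical MIMO Channel with Switched Launch Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An under-addressed multimode fiber is commonly modeled by an $N_r\times N_t$ block of an $N\times N$ Haar unitary matrix. Karadimitrakis, Moustakas and Vivo computed its outage probability for a fixed set of launch modes. We ask how far their result can be improved by a transmitter with the same average power and no channel knowledge, which may cycle through $L$ arbitrary launch subspaces of dimension $N_t$. Fix $L$, the SNR and the ratios $N_t/N,N_r/N\in(0,1)$, and let $N$ be large. We prove that the best rate with *zero* outage falls short of the ergodic capacity by order $N/\sqrt L$. The converse covers all subspaces, time shares and input covariances. At a fixed outage level in $(0,1/2)$ we give an explicit lower bound on the back-off from the ergodic capacity, and show that it is exact up to $o(1)$ whenever $L\min(N_t,N-N_t)/N\notin(1,2)$. Finally, if $N_t=N_r=N/2$ and $\sqrt L$ is an integer dividing $N_t$, the zero-outage multiplexing gain is exactly $N_t(1-1/\sqrt L)$.

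## I. Introduction

Space-division multiplexing raises the throughput of a fiber by sending data over many modes or cores. A fiber may, however, support more modes than its transceivers can process. Crosstalk then moves a random part of the signal into undetected modes, and the link can fall into outage. Optical links tolerate very little outage and have slow feedback, so the rate that can be guaranteed matters more than the average rate.

Winzer and Foschini [2] and Dar, Feder and Shtaif [3] modeled this situation by a truncated Haar unitary matrix. The latter showed that white input supports the rate $(N_t+N_r-N)_+\log(1+\rho)$ with zero outage, where $\rho$ is the SNR. This rate vanishes when $N_t+N_r\le N$. Karadimitrakis, Moustakas and Vivo [1] obtained the variance of the mutual information and its tails, which decay exponentially in $N^2$. Later work treats arbitrary input covariances [4] and finite blocklength [5]. In [1] and [3]–[5] the launch subspace is fixed.

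In this paper the transmitter may switch among $L$ launch subspaces within a codeword. We claim no novelty for switching itself. Time-varying precoders are a known source of diversity [6], and to our recollection switching among mode sets is already suggested in [2]. For frequency diversity, Ho and Kahn [7] found that the back-off at a fixed outage level decays as the inverse square root of the diversity order. Here, however, all $L$ states see the *same* unitary matrix, and we optimize over all schemes. A number of states independent of $N$ then removes outage altogether at any fixed fraction, below one, of the ergodic capacity. Our main result is a lower bound on this number, of matching order at each SNR. We know of no earlier converse of this kind.

Several tools are borrowed. The zero-outage converse combines the trace positivity behind the quantum Alon–Boppana bound [8], Subag's idea of using the Hessian inside the convex hull of the configuration space [9], and expected determinants in the spirit of [10]. The matching construction uses chaining, as for randomizing channels [11]. At fixed outage we use second-order freeness [12], the tangent-line argument for optimality of the simplex [13], and decompositions of a scalar into projections [14]. The high-SNR argument is of a type used for interference alignment [15] and subspace designs [16].

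### A. Outline

Section II defines the model. Section III treats a fixed outage level and Section IV treats zero outage. Section V evaluates the formulas in an example, and Section VI concludes. The proofs of the theorems are in the appendices.

## II. System Model

As in [1], the fiber has $N$ modes and a Haar distributed transmission matrix $T\in U(N)$, which is constant over a codeword and known only to the receiver. The receiver detects $N_r$ fixed modes in unit-variance Gaussian noise. Let $\Pi$ be the projection on these modes. Then $W=T^\dagger\Pi T$ is uniform on the set $\mathcal G$ of orthogonal projections of rank $N_r$. A Gaussian input with $N\times N$ covariance $Q$ has mutual information
$$f(Q,W)=\log\det(I+WQW).$$

The transmitter has $N_t$ modulators and a switch with $L$ states, operated on a fixed schedule. Each state couples the modulators to some $N_t$-dimensional subspace of $\mathbb C^N$. A *scheme* thus consists of time shares $w_1,\dots,w_L\ge0$ with sum one, and covariances $Q_j\succeq0$ with
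$$\operatorname{rank}Q_j\le N_t,\qquad \sum_jw_j\operatorname{tr}Q_j\le\rho N_t .$$
Its mutual information is
$$\mathcal I(W)=\sum_jw_jf(Q_j,W).$$
The scheme is *white* if $Q_j=\rho P_j$ for projections $P_j$ of rank $N_t$. For $L=1$, a white scheme gives $N_t$ times the quantity $I_N$ of [1].

In [1] some untapped channels may represent loss. Such channels cannot be excited. Our converses remain valid in that case, whereas our constructions need access to all $N$ modes.

### A. Statement of Problem

We study the outage capacity
$$C_\epsilon(L)=\sup\{R:\ \Pr(\mathcal I<R)\le\epsilon\text{ for some scheme with }L\text{ states}\}.$$
By continuity, $C_0(L)$ is the supremum over schemes of $\min_{W\in\mathcal G}\mathcal I(W)$. It is therefore a guarantee for every unitary $T$. The benchmark is the ergodic capacity $C_{erg}=E f(\rho P,W)$, which is the mean of $\mathcal I$ for every white scheme.

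Except in Theorem 4, we fix $\rho>0$ and rational numbers $\alpha=N_t/N$ and $\gamma=N_r/N$ in $(0,1)$, and let $N\to\infty$. Put
$$s=\sqrt{\alpha(1-\alpha)\gamma(1-\gamma)},\qquad x_0=\alpha+\gamma-2\alpha\gamma .$$
The edges of the limiting channel spectrum are $a_0=x_0-2s$ and $b_0=x_0+2s$. Define
$$q=\frac{\sqrt{1+\rho b_0}-\sqrt{1+\rho a_0}}{\sqrt{1+\rho b_0}+\sqrt{1+\rho a_0}} .\tag{1}$$
In this notation the variance found in [1] is $v_{erg}=-\log(1-q^2)$.

## III. Exact Solution at Fixed Outage

Let $\alpha_*=\min(\alpha,1-\alpha)$. Set $v_1=v_{erg}$ and, for $L\ge2$,
$$u_L=\min\Big\{\frac1{L-1},\frac{\alpha_*}{1-\alpha_*}\Big\},\qquad v_L=\frac{v_{erg}-(L-1)\log(1+q^2u_L)}{L}.$$
Expanding in powers of $q^2$ shows that $v_L>0$. Let $z_\epsilon$ be the upper $\epsilon$-quantile of the standard normal law.

**Theorem 1 (Fixed Outage).** *Fix $L$ and $0<\epsilon<1/2$. As $N\to\infty$,*
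$$C_{erg}-C_\epsilon(L)\ \ge\ z_\epsilon\sqrt{v_L}-o(1).$$
*If $L\alpha_*\notin(1,2)$, then $C_{erg}-C_\epsilon(L)\to z_\epsilon\sqrt{v_L}$, and white schemes with equal time shares attain the limit.*

The proof is in Appendix B. Note that $v_L<v_{erg}/L$ for $L\ge2$. A well-chosen scheme on one fiber thus fluctuates less than time sharing over $L$ independent fibers, because unitarity makes its states negatively correlated.

## IV. Zero Outage

### A. Finite SNR

**Theorem 2 (Zero-Outage Capacity).** *Let $c=q^2s^2/150$.*

1. *There is $N_1=N_1(\alpha,\gamma,\rho)$ such that, for $N\ge N_1$ and all $1\le L\le N$,*
$$C_{erg}-C_0(L)\ \ge\ c\,\frac N{\sqrt L}.$$
2. *There is an absolute constant $A$ such that, for $N\ge N_2(\alpha,\gamma,\rho,L)$,*
$$C_{erg}-C_0(L)\ \le\ A\log(1+\rho)\,\frac N{\sqrt L}.$$
*A white scheme with equal time shares achieves this bound.*

The proof is in Appendix C. For the converse we extend the mutual information from $\mathcal G$ to its convex hull, in such a way that every interior point can be rounded to an actual fiber at a cost of $\log(N+1)$ nats. Throughout a region around the center, the extension has a direction of negative curvature of order at least $1/\sqrt L$, whatever the scheme. This forces a bad fiber to exist.

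For small $\delta$ and large $N$, it follows that $\Theta(\delta^{-2})$ states are necessary and sufficient for zero outage at rate $C_{erg}-\delta N$. Also, $\log(1+\rho x)\ge x\log(1+\rho)$ on $[0,1]$ gives
$$C_{erg}\ge\alpha\gamma N\log(1+\rho).\tag{2}$$
The relative loss in part 2 is therefore at most $A/(\alpha\gamma\sqrt L)$, which does not depend on the SNR.

Closer to the ergodic capacity, no scheme improves on the speed $N^2$ of the tails in [1].

**Corollary 3.** *Under the conditions of Theorem 2, part 1, every scheme satisfies*
$$\Pr\Big(\mathcal I<C_{erg}-\frac{cN}{2\sqrt L}\Big)\ge\Big(\frac c{6\rho\sqrt L}\Big)^{N^2}.$$

*Proof.* Writing $f=\log\det(I+Q^{1/2}WQ^{1/2})$ shows that $\mathcal I$ is $\rho N_t$-Lipschitz in the operator norm. Hence the event contains the ball of radius $\eta=c/(2\rho\sqrt L)$ around a minimizer of $\mathcal I$. Here $\eta<1$ because $q\le\rho/4$. By a volume argument, $(3/\eta)^{N^2}$ such balls cover $\mathcal G$, and they all have the same measure. ∎

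The choice of subspaces matters. Suppose each state merely selects $N_t$ of the $N$ coordinate modes. Averaging over diagonal $W$, and using the inequalities of Hadamard and Jensen, gives $\min_W\mathcal I\le\alpha\gamma N\log(1+\rho)$. The gap in (2) is of order $N$, since the limiting spectrum has mass in $(0,1)$. Such schemes therefore lose a fixed fraction of $C_{erg}$ at zero outage, however large $L$ is. Yet when $L\alpha$ is an integer they attain the optimum of Theorem 1, as Appendix B shows.

### B. High SNR

For symmetric links the constant can be identified at high SNR.

**Theorem 4 (Zero-Outage Multiplexing Gain).** *Fix $N$, $L$ and $N_t=N_r=n<N$. As $\rho\to\infty$,*
$$C_0(L)\ge\Big(n-\sqrt{n(N-n)/L}\Big)\log\rho-O(1).$$
*If $d$ is a positive integer with $\lfloor n/d\rfloor\lfloor(N-n)/d\rfloor\ge L$, then for every $\rho$,*
$$C_0(L)\le(n-d)\log(1+\rho n).$$
*In particular, if $d=\sqrt{n(N-n)/L}$ is an integer dividing $n$ and $N$, then $C_0(L)=(n-d)\log\rho+O(1)$.*

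The proof is in Appendix D.

## V. Numerical Example

Take $N_t=N_r=N/2$ and $\rho=8$, so that $q=1/2$. The table evaluates the limit in Theorem 1 at $\epsilon=10^{-4}$. No simulation is involved.

| $L$ | $v_L$ | Optimal back-off (nats) | Back-off for $L$ independent fibers |
|---|---|---|---|
| 1 | 0.2877 | 1.99 | 1.99 |
| 2 | 0.0323 | 0.67 | 1.41 |
| 4 | 0.0119 | 0.41 | 1.00 |
| 16 | 0.0025 | 0.19 | 0.50 |

With a fixed launch subspace, this link has zero-outage capacity zero. If $4$ divides $N_t$, Theorem 4 gives a zero-outage multiplexing gain of exactly $N_t/2$ for $L=4$ and $3N_t/4$ for $L=16$.

## VI. Conclusion

The outage computed in [1] can be removed without feedback by switching the launch subspace. In large systems the optimal price is of order $N/\sqrt L$. Our constants at finite SNR are far apart, and the sharp constant remains open. So do the window $1<L\alpha_*<2$ in Theorem 1 and the case in which the receiver also switches.

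## Appendix A: Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

### 1) Quoted results

**(F1)** [17, Cor. 17] Let $F$ be a real function of independent Haar unitaries in $U(N)$, which is $\Lambda$-Lipschitz for the $\ell_2$ sum of the Hilbert–Schmidt metrics. Then $\Pr(|F-EF|\ge x)\le2e^{-Nx^2/(12\Lambda^2)}$. We use this together with the fact that $U\mapsto UPU^\dagger$ is 2-Lipschitz for a projection $P$.

**(F2)** [18, Props. 1.2 and 2.1] Let $P$ be a projection of rank $N_t$, and let $n=\min(N_t,N_r,N-N_t,N-N_r)$. Almost surely, $\mathbb C^N$ splits orthogonally into joint eigenspaces of $P$ and $W$ of non-random dimensions, and $n$ invariant planes. On the $i$th plane both projections have rank one, and we write $x_i$ for the trace of $PW$. The empirical law of the $x_i$ obeys a large deviation principle with speed $n^2$ and rate $\mathcal E[p]-\mathcal E[p_0]$. Here $p_0$ is the unique minimizer of the Coulomb gas energy
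$$\mathcal E[p]=\Sigma(p)-\int\Big(\tfrac{|N_t-N_r|}n\log x+\tfrac{|N-N_t-N_r|}n\log(1-x)\Big)dp,$$
and $\Sigma(p)=-\iint\log|x-y|\,dp\,dp$.

A direct computation shows that, on the $i$th plane,
$$(P-\alpha I)(W-\gamma I)\ \text{ has trace }x_i-x_0\text{ and determinant }s^2.\tag{3}$$

**(F3)** [12, Def. 2.5 and Sec. 3] Let $P_1,\dots,P_L$ be deterministic projections of rank $N_t$ whose normalized mixed moments converge, and put
$$u_{jk}=\lim\frac{\operatorname{tr}[(P_j-\alpha I)(P_k-\alpha I)]}{N\alpha(1-\alpha)} .$$
Then $\{P_j\}$ and $W$ are asymptotically free of second order. In particular, after centering, the variables $\operatorname{tr}[((P_j-\alpha I)(W-\gamma I))^m]$, $m\ge1$, converge jointly to Gaussians. The limiting covariance between the indices $(j,m)$ and $(k,m')$ is $\delta_{mm'}\,m\,(s^2u_{jk})^m$.

**(F4)** [19] If a sum of $N$ independent Bernoulli variables has an integer mean, then the mean is a mode. It therefore has probability at least $1/(N+1)$.

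### 2) A determinantal bound

For $t>0$ let
$$y(x)=\frac{\gamma t(1+x)}{1-\gamma+\gamma t(1+x)} .$$
Fix the unique $t$ for which $\alpha y(\rho)+(1-\alpha)y(0)=\gamma$. For $Q\succeq0$ define
$$K=t(I+Q)-I,\qquad D=(I+\gamma K)^{-1}K=\frac{y(Q)-\gamma I}{\gamma(1-\gamma)},$$
$$B(Q)=\log\det(I+\gamma K)-N_r\log t .$$
The eigenvalues of $D$ lie in $(-\frac1{1-\gamma},\frac1\gamma)$. For a projection $W$ of any rank, in any dimension,
$$t^{\operatorname{rank}W}e^{f(Q,W)}=\det(I+KW)=\det(I+\gamma K)\det\big(I+D(W-\gamma I)\big).\tag{4}$$

For $Q=\rho P$, the choice of $t$ gives $D=\kappa(P-\alpha I)$ with $\kappa>0$. The eigenvalue bounds give $\kappa\alpha(1-\gamma)<1$ and $\kappa(1-\alpha)\gamma<1$, so $\kappa s<1$. By (3) and (4) in dimension two, $1+\rho x$ is proportional to $1+\kappa(x-x_0)+\kappa^2s^2$. At $x=x_0\pm2s$ the latter equals $(1\pm\kappa s)^2$. Comparison with (1) yields $\kappa s=q$. Consequently, for every $Q$,
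$$D=-\nu I\ \text{ on }\ker Q,\qquad\nu=\alpha q/s.\tag{5}$$

Let $B_0=B(\rho P)$, where $P$ has rank $N_t$. Given a scheme, choose projections $P_j$ of rank $N_t$ whose ranges contain those of the $Q_j$. Let $\lambda_{ji}$, $i\le N_t$, be the eigenvalues of $Q_j$ on the range of $P_j$. The function $b(x)=\log(1-\gamma+\gamma t(1+x))$ has $b'>0$ and $b''<0$. So for some $c_1=c_1(\alpha,\gamma,\rho)>0$ and all $x\ge0$,
$$b(x)\le b(\rho)+b'(\rho)(x-\rho)-c_1\min(|x-\rho|,|x-\rho|^2).$$
Summing and using the power constraint, we get
$$\sum_jw_jB(Q_j)\le B_0-c_1H,\qquad H=\sum_{j,i}w_j\min(|\lambda_{ji}-\rho|,|\lambda_{ji}-\rho|^2).\tag{6}$$

**Lemma 5 (Rounding).** *Let $X$ be Hermitian and traceless, with $0\preceq\gamma I+X\preceq I$. There is a random $W_X\in\mathcal G$ such that, for all $Q\succeq0$,*
$$\log E\,e^{f(Q,W_X)}\le B(Q)+\log\det(I+DX)+\log(N+1).\tag{7}$$
*For $X=0$ one may take $W_X$ uniform. Moreover,*
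$$B_0\le C_{erg}+\log(N+1)+O(1).\tag{8}$$

*Proof.* Work in an eigenbasis of $Y=\gamma I+X$. Let $W'$ be diagonal, with independent Bernoulli entries of means $Y_{ii}$. The determinant $\det(I+KW')$ is affine in each entry, so
$$E\det(I+KW')=\det(I+KY)=\det(I+\gamma K)\det(I+DX).$$
Let $W_X$ be $W'$ conditioned on having rank $N_r$. By (F4) this event has probability at least $1/(N+1)$. By (4), $\det(I+KW')$ is always positive, and on this event it equals $t^{N_r}e^{f(Q,W')}$. This proves (7). When $X=0$, every orthonormal basis is an eigenbasis, and we may average over a Haar basis.

For (8), take $P$ diagonal. The sum of the principal minors of a given size is unitarily invariant. Hence, for uniform $W$,
$$E\,e^{f(\rho P,W)}=\binom N{N_r}^{-1}\sum_{|S|=N_r}\prod_{i\in S}(1+\rho P_{ii})=e^{B_0}\,\frac{\Pr(\sum_i\zeta_i=N_r)}{\Pr(\mathrm{Bin}(N,\gamma)=N_r)} .$$
Here the $\zeta_i$ are independent Bernoulli variables with means $y(\rho P_{ii})$, and these means sum to $N_r$. By (F4) the right side is at least $e^{B_0}/(N+1)$. Finally, $f(\rho P,W)$ is $2\rho\sqrt N$-Lipschitz in $T$, so (F1) gives $\log Ee^{f}\le C_{erg}+O(1)$. ∎

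## Appendix B: Proof of Theorem 1

### 1) Gaussian limit for white schemes

Consider white schemes whose time shares and normalized mixed moments converge. Every sequence of white schemes has such a subsequence. We claim that $\mathcal I-C_{erg}$ converges in law to a centered Gaussian of variance
$$V=\sum_{j,k}w_jw_k\,\phi(u_{jk}),\qquad\phi(u)=-\log(1-q^2u).\tag{9}$$

For $\psi\in C^1[0,1]$ write $\psi(x_0+2s\cos\theta)=\sum_m\hat\psi_m\cos m\theta$. Let $S(\psi)$ be $\sum_jw_j\operatorname{tr}\psi(P_jWP_j)$ minus its mean. By (F2) and (3), the trace in (F3) equals a constant plus
$$2s^m\sum_i\mathsf T_m\Big(\frac{x_i-x_0}{2s}\Big),$$
where $\mathsf T_m$ is the Chebyshev polynomial. So for polynomial $\psi$, the variable $S(\psi)$ has a Gaussian limit of variance
$$V(\psi)=\frac14\sum_{m\ge1}m\hat\psi_m^2\sum_{j,k}w_jw_ku_{jk}^m .$$

The matrix $(u_{jk})$ is positive semidefinite with unit diagonal, so each inner sum lies in $[0,1]$. By Parseval's identity, $\sqrt{V(\psi)}$ is a seminorm bounded by a constant times $\|\psi'\|_\infty$. Also, $S(\psi)$ is $2\sqrt N\|\psi'\|_\infty$-Lipschitz in $T$, so (F1) gives $\operatorname{Var}S(\psi)=O(\|\psi'\|_\infty^2)$ uniformly in $N$. Polynomial approximation therefore extends the Gaussian limit to all $\psi\in C^1[0,1]$.

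By (1), $1+\rho(x_0+2s\cos\theta)$ is proportional to $|1+qe^{i\theta}|^2$. Thus $\psi(x)=\log(1+\rho x)$ has $\hat\psi_m=2(-1)^{m+1}q^m/m$ for $m\geq1$, which gives (9).

### 2) The least variance

We show that $V\ge v_L$. The case $L=1$ is immediate. For $L\ge2$, note that $V=v_L$ when
$$w_j=1/L\quad\text{and}\quad u_{jk}=-u_L\ \ (j\ne k).\tag{10}$$

Suppose first that $L\alpha_*\le1$. The traces of $P_jP_k$ and of $(I-P_j)(I-P_k)$ are nonnegative, so $u_{jk}\ge-\alpha_*/(1-\alpha_*)=-u_L$. Since $\phi$ is increasing and $\sum w_j^2\ge1/L$,
$$V\ge\phi(-u_L)+\big(\phi(1)-\phi(-u_L)\big)\sum_jw_j^2\ge v_L .$$

Otherwise $u_L=1/(L-1)$. Let $e_0+e_1u$ be the tangent to the convex function $\phi$ at $-u_L$. Then $e_1>0$ and $\Delta=\phi(1)-e_0-e_1\ge0$, so
$$V\ge e_0+e_1\sum_{j,k}w_jw_ku_{jk}+\Delta\sum_jw_j^2\ge e_0+\Delta/L .$$
Both inequalities are equalities for the values (10). The last expression therefore equals $v_L$.

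### 3) Converse for arbitrary covariances

Fix $x\in\mathbb R$. Suppose that for infinitely many $N$ some scheme has $\Pr(\mathcal I<C_{erg}-x)\le\epsilon$. Then $Ee^{\mathcal I}\ge\frac12e^{C_{erg}-x}$. On the other hand, Hölder's inequality, (7) with $X=0$, (6) and (8) give
$$\log Ee^{\mathcal I}\le\sum_jw_j\log Ee^{f(Q_j,W)}\le C_{erg}-c_1H+O(\log N).$$
Hence $H=O(\log N)$. Separating the eigenvalues according to whether $|\lambda_{ji}-\rho|\le1$, we obtain
$$\sum_jw_j\|Q_j-\rho P_j\|_2\le\sqrt H+H=O(\log N).$$

Let $G_j=P_jWP_j$ and $\Gamma_j=G_j(I+\rho G_j)^{-1}$. Concavity of $f$ in $Q$ gives
$$\mathcal I\le\sum_jw_jf(\rho P_j,W)+\xi,\qquad\xi=\sum_jw_j\operatorname{tr}[(Q_j-\rho P_j)\Gamma_j].$$
By unitary invariance, $E\Gamma_j$ is a nonnegative multiple of $P_j$, with the same factor for all $j$. The power constraint then gives $E\xi\le0$. By the resolvent identity, $\Gamma_j$ is 1-Lipschitz in $W$ for $\|\cdot\|_2$. So $\xi$ is $O(\log N)$-Lipschitz in $T$, and $\xi-E\xi\to0$ in probability by (F1).

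Thus $\mathcal I$ exceeds the mutual information of a white scheme by at most $o(1)$ in probability. Passing to a subsequence on which (9) holds, we get $x\ge z_\epsilon\sqrt V\ge z_\epsilon\sqrt{v_L}$.

### 4) Construction

It remains to realize (10) when $L\alpha_*\notin(1,2)$. If $L\alpha_*\le1$, take the $P_j$, or the $I-P_j$, to be mutually orthogonal coordinate projections.

Otherwise $2\le L\alpha\le L-2$. We first find $L$ projections, in some fixed dimension, with sum $L\alpha I$. Their existence is known [14], and we include a short argument. If $L\alpha$ is an integer, use zeros and ones in dimension one.

If not, write $L\alpha=k+r/d$ with integers $2\le k\le L-3$ and $0<r<d$. Let
$$J=\operatorname{diag}\Big(\frac12+\frac{2i-1}{2d}\Big)_{i=1}^d,$$
and let $P'$ project on the first $r$ coordinates. Then $J'=(2+r/d)I-J-P'$ is diagonal, and its entries are a permutation of those of $J$. These entries come in pairs $1\pm a$ with $0<a<1$, apart from possibly a single entry $1$. The projections on two lines at angle $\arccos a$ have a sum with eigenvalues $1\pm a$. So each of $J$ and $J'$ is a sum of two projections, and $(2+r/d)I$ is a sum of five. Add $k-2$ identity matrices and $L-k-3$ zero matrices.

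Now take the direct sum of this family over all $L!$ permutations of its labels. In the new family all traces are equal, and so are the traces of all products of two distinct members. The sum is still $L\alpha I$. Hence every normalized trace is $\alpha$, and $u_{jk}=-1/(L-1)$ for $j\ne k$.

Repeat this block along the diagonal, and fill the remaining $O(1)$ dimensions with any coordinate projections of the required rank. With equal time shares, (10) holds in the limit, and (9) completes the proof. When $L\alpha$ is an integer, all these projections are diagonal. ∎

## Appendix C: Proof of Theorem 2

### 1) A direction of negative curvature

**Lemma 6.** *Let $M_1,\dots,M_L$ be Hermitian matrices of a common size at most $N$, with $\|M_j\|\le\Lambda$ and $\operatorname{tr}M_j^2\ge\sigma N$. Let $(w_j)$ be a probability vector, and put $\mu=\sigma/\sqrt L$. If $\mu^3N^2>4\Lambda^6$, then some traceless Hermitian $Z$ satisfies*
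$$\sum_jw_j\operatorname{tr}(M_jZM_jZ)>\frac\mu2\operatorname{tr}Z^2 .$$

*Proof.* The operator $\Phi(Z)=\sum_jw_jM_jZM_j$ is self-adjoint on the Hermitian matrices and has norm at most $\Lambda^2$. The traces of its powers are
$$\operatorname{Tr}\Phi^m=\sum_{j_1,\dots,j_m}w_{j_1}\cdots w_{j_m}\,|\operatorname{tr}(M_{j_1}\cdots M_{j_m})|^2 .$$
In particular $\operatorname{Tr}\Phi^3\ge0$. The terms with $j_1=j_2$ give $\operatorname{Tr}\Phi^2\ge\mu^2N^2$. The polynomial
$$\chi(x)=(x+\mu)^2\Big(\frac\mu2-x\Big)=-x^3-\frac32\mu x^2+\frac12\mu^3$$
therefore satisfies $\operatorname{Tr}\chi(\Phi)\le-\mu^3N^2$.

If the conclusion fails, $\Phi$ has at most one eigenvalue $\lambda>\mu/2$. At such an eigenvalue $\chi(\lambda)\ge-4\lambda^3\ge-4\Lambda^6$, and at all the others $\chi\ge0$. Hence $\mu^3N^2\le4\Lambda^6$, a contradiction. ∎

### 2) The converse

Fix any scheme, and let $D_j$ be the matrix $D$ belonging to $Q_j$. Put
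$$h=\frac{\gamma(1-\gamma)}2,\qquad\sigma=\frac29(1-\alpha)\nu^2,\qquad\mu=\frac\sigma{\sqrt L}.$$
Let $\mathcal X$ be the set of traceless Hermitian $X$ with $\|X\|\le h$, and define
$$g(X)=\sum_jw_j\log\det(I+D_jX).$$
The law of $W_X$ in Lemma 5 does not depend on $Q$. So Jensen's inequality, (7), (6) and (8) give, for every $X\in\mathcal X$,
$$\min_W\mathcal I(W)\le E\,\mathcal I(W_X)\le C_{erg}+g(X)+O(\log N).\tag{11}$$
The error term depends neither on the scheme nor on $L$.

Since $\|D_j\|\le1/(2h)$, the matrices
$$M_j=(I+D_jX)^{-1}D_j=D_j(I+XD_j)^{-1}$$
are well defined and Hermitian, with $\|M_j\|\le1/h$. Differentiating twice,
$$\frac{d^2}{d\tau^2}g(X+\tau Z)\Big|_{\tau=0}=-\sum_jw_j\operatorname{tr}(M_jZM_jZ).\tag{12}$$

The rank constraint keeps each $M_j$ away from zero. Take $v\in\ker Q_j$ and set $z=(I+XD_j)v$. By (5), $z=(I-\nu X)v$ and
$$M_jz=-\nu v=-\nu(I-\nu X)^{-1}z .$$
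As $\nu\|X\|\le1/2$, we obtain
$$z^\dagger M_jz\le-\tfrac23\nu\,z^\dagger z\quad\text{on a subspace of dimension at least }(1-\alpha)N.\tag{13}$$

Now let $X$ minimize $g(X)+\frac\mu4\operatorname{tr}X^2$ over the compact set $\mathcal X$. We claim that more than $(1-\alpha)N/2$ eigenvalues of $X$ equal $\pm h$.

Suppose not. Let $\mathcal V$ be spanned by the eigenvectors of $X$ with eigenvalues in $(-h,h)$. It meets each subspace in (13) in dimension at least $(1-\alpha)N/2$. The compression of $M_j$ to $\mathcal V$ thus has at least that many eigenvalues $\le-2\nu/3$, so its square has trace at least $\sigma N$.

For $L\le N$ we have $\mu^3N^2\ge\sigma^3\sqrt N$, which exceeds $4h^{-6}$ for large $N$. Lemma 6, applied to the compressions, gives a traceless $Z$ supported on $\mathcal V$. By (12), the minimized function has a strictly negative second derivative along $Z$. But $X+\tau Z\in\mathcal X$ for all small $\tau$ of either sign. This contradicts minimality and proves the claim.

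Comparing the minimizer with $X=0$, and using $(1-\alpha)\nu h=qs/2$, we find
$$g(X)\le-\frac\mu4\operatorname{tr}X^2\le-\frac{\mu h^2(1-\alpha)N}8=-\frac{q^2s^2}{144}\,\frac N{\sqrt L}.$$
Insert this in (11). Since $N/\sqrt L\ge\sqrt N$, the error term is absorbed for large $N$ on replacing $144$ by $150$. This proves part 1.

### 3) Achievability: a single fiber

Let $P_1,\dots,P_L$ be independent Haar rotations of a projection of rank $N_t$, and put
$$\Xi(W)=\frac1L\sum_jf(\rho P_j,W)-C_{erg},\qquad\ell=\log(1+\rho).$$
For fixed $W$, the summands are independent copies of the mutual information of [1].

Let $p$ have finite energy in (F2). The function $\tau\mapsto\mathcal E[p_0+\tau(p-p_0)]$ on $[0,1]$ is quadratic, has leading coefficient $\Sigma(p-p_0)$, and is minimal at $0$. Therefore
$$\mathcal E[p]-\mathcal E[p_0]\ge\Sigma(p-p_0)=\sum_{m\ge1}\frac2m\Big(\int\mathsf T_m(2x-1)\,d(p-p_0)\Big)^2 .$$
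The equality is the Chebyshev expansion of the logarithmic kernel; see [20].

On $[0,1]$, the Chebyshev coefficients of $\log(1+\rho x)$ are $2(-1)^{m+1}\bar q^m/m$, where $\bar q=\tanh(\ell/4)$. The Cauchy–Schwarz inequality gives
$$\Big(\int\log(1+\rho x)\,d(p-p_0)\Big)^2\le2\bar v\,\big(\mathcal E[p]-\mathcal E[p_0]\big),$$
with $\bar v=-\log(1-\bar q^2)=2\log\cosh(\ell/4)\le\min(\ell/2,\ell^2/16)$. By Varadhan's lemma, for fixed $\theta$,
$$\log E\,e^{-\theta n(f(\rho P_1,W)-C_{erg})}\le\tfrac12n^2\theta^2\bar v+o(N^2).$$
The Chernoff bound now yields, uniformly in $W$,
$$\Pr\Big(\Xi(W)<-\frac{2\ell N}{\sqrt L}\Big)\le e^{-(2\ell^2/\bar v)N^2+o(N^2)}\le e^{-(2\ell+16)N^2+o(N^2)}.\tag{14}$$

### 4) Achievability: all fibers

For $r\le1$, an $r$-separated subset of $\mathcal G$ in the operator norm has at most $(3/r)^{N^2}$ points. Take a maximal $\eta$-separated set with $\eta=e^{-2\ell}$. By (14) and a union bound, with probability tending to one, $\Xi\ge-2\ell N/\sqrt L$ on this net.

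It remains to control small increments. On $0\preceq P\preceq I$, the gradient of $P\mapsto f(\rho P,W)$ is $\rho W(I+\rho WPW)^{-1}W$. Replacing $W$ by $W'$ changes it by at most $2\rho(1+\rho)\|W-W'\|$ in operator norm. Thus $\Xi(W)-\Xi(W')$ is a mean-zero function of the $L$ Haar unitaries, with Lipschitz constant at most
$$4\rho(1+\rho)\sqrt{N/L}\;\|W-W'\| .$$
By (F1), the increments of $\Xi$ are sub-Gaussian for an absolute multiple of the metric $\rho(1+\rho)L^{-1/2}\|W-W'\|$. Dudley's bound on the modulus of continuity [21, Cor. 2.2.8] gives
$$E\sup_{\|W-W'\|\le\eta}|\Xi(W)-\Xi(W')|\le A_1\frac{\rho(1+\rho)N}{\sqrt L}\int_0^\eta\sqrt{\log(3/r)}\,dr\le A_2\frac{\ell N}{\sqrt L},$$
with absolute constants $A_1,A_2$. In the last step, the integral is $O(\eta\sqrt{1+\ell})$ and $\rho(1+\rho)\eta\le\min(1,\ell)$.

By Markov's inequality, the supremum is at most $2A_2\ell N/\sqrt L$ with probability at least $1/2$. For large $N$, some choice of the $P_j$ satisfies both this bound and the bound on the net. Part 2 follows with $A=2+2A_2$. ∎

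## Appendix D: Proof of Theorem 4

Identify $W$ with its kernel. This is a point of the Grassmannian of $(N-n)$-planes in $\mathbb C^N$, which has complex dimension $n(N-n)$. For launch subspaces $\mathcal V_j$ of dimension $n$, put $d_j(W)=\dim(\mathcal V_j\cap\ker W)$.

We use two standard facts [22]. First, the condition $d_j\ge d$ defines a Schubert variety of codimension $d^2$, whose class is indexed by the $d\times d$ square. Second, if a product of Schubert classes is nonzero, then the corresponding varieties intersect for every choice of flags.

*Achievability.* Fix integers $0\le k_j\le\min(n,N-n)$ with $\sum_jk_j^2>n(N-n)$. Counting dimensions with $W$ fixed first, the tuples $(W,\mathcal V_1,\dots,\mathcal V_L)$ with all $d_j(W)\ge k_j$ form a variety of dimension
$$(L+1)\,n(N-n)-\sum_jk_j^2<L\,n(N-n).$$
Its projection to the tuples $(\mathcal V_1,\dots,\mathcal V_L)$ is therefore a proper subvariety. There are finitely many choices of $(k_j)$, so generic subspaces satisfy $\sum_jd_j(W)^2\le n(N-n)$ for every $W$.

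Let $P_j$ be the projections on such subspaces. By Cauchy–Schwarz, $\bigoplus_jP_jWP_j$ always has rank at least
$$m=\Big\lceil Ln-\sqrt{Ln(N-n)}\Big\rceil .$$
If $m\le0$ there is nothing to prove. Otherwise its $m$th largest eigenvalue is positive and continuous on the compact set $\mathcal G$, and so is at least some $a>0$. The white scheme with equal time shares then has $\min_W\mathcal I\ge\frac mL\log(1+a\rho)$.

*Converse.* By the Littlewood–Richardson rule, the product of the classes of two partitions contains their row-wise sum and their column-wise sum, and all its coefficients are nonnegative. Put $k=\lfloor(N-n)/d\rfloor$ and $k'=\lfloor n/d\rfloor$. The $kk'$th power of the square class then contains the $kd\times k'd$ rectangle. This rectangle fits in the $(N-n)\times n$ box, so that power is nonzero. Since $L\le kk'$, the $L$th power is nonzero too.

Hence, for any scheme, some $W$ has $d_j(W)\ge d$ for all $j$. For this $W$ each $WQ_jW$ has rank at most $n-d$, and
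$$\mathcal I(W)\le(n-d)\sum_jw_j\log(1+\operatorname{tr}Q_j)\le(n-d)\log(1+\rho n).\qquad∎$$
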